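# Efficient and error-tolerant generalized complex group testing: a dichotomy for size-dependent thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing locates up to $d$ defective items among $n$ by testing pools. In generalized complex group testing (GCmplxGT), the defective items form up to $s$ overlapping sets, called complexes. A pool is positive when it contains at least a threshold number of the items of some complex. The known scheme uses exponentially many tests when the thresholds are a constant fraction of $d$. We give a complex of size $k$ the threshold $\tau(k)$ and ask for which $\tau$ this cost is avoidable.

We answer this for every nondecreasing $\tau$ by an explicit criterion. If it holds, then for each fixed $s$ there is an error-tolerant non-adaptive scheme with $\mathrm{poly}(d)\ln n$ tests and decoding time $\mathrm{poly}(d,\ln n)$. If it fails, then for some $s$ even adaptive randomized algorithms need superpolynomially many tests. The boundary is one-sided. The threshold $k/2+\sqrt k$ needs only $O(d^{3/2}\ln n)$ tests for every fixed $s$. For the threshold $k/2$, the exponent of $d$ is $s/2+O(1)$. The threshold $k/2-\sqrt k$ needs $2^{\Omega(\sqrt d)}$ tests already for four complexes.

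## 1 Introduction

In classical group testing [3], a pool is positive if it contains a defective item. A design is *non-adaptive* if all its pools are fixed before any outcome is seen. Threshold group testing [4] requires $u$ defective items for a positive outcome. Complex group testing [5] requires all the items of one of several hidden sets.

Bui, Kuribayashi, Cheraghchi and Echizen [1,2] combined the two extensions. In their GCmplxGT model there are hidden complexes $D_1,\dots,D_s$ with thresholds $u_1,\dots,u_s$. A pool $S$ is positive if $|S\cap D_a|\ge u_a$ for some $a$. Their scheme [1] uses at least $\binom du$ tests, where $u$ bounds the thresholds.

Some thresholds make such a cost unavoidable, because one complex can hide behind the others. It is natural, however, for the threshold of a complex to be governed by its size, as in a majority vote. We therefore fix a known rule $\tau$, put $u_a=\tau(|D_a|)$, and leave the sizes and overlaps unknown. *Which rules can be tested efficiently?*

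### 1.1 Contributions

Our first contribution is a complete answer (Corollary 2). Polynomially many tests suffice for every fixed $s$ exactly in the following three cases.

- $\tau(k)$ is bounded.
- $k-\tau(k)$ is bounded.
- For some $0<\theta<1$, the function $\tau(k)-\theta k$ has square-root increments and is fractionally subadditive, up to logarithmic terms (Definition 2).

In these cases a single non-adaptive, error-tolerant round with fast decoding suffices. In all other cases neither adaptivity nor randomization gives a polynomial bound.

Our second contribution is quantitative (Corollary 3). Let $\tau(k)=\theta k+c\sqrt k+O(1)$. The largest fraction of erroneous outcomes that a non-adaptive design can correct is

$$\Theta(d^{-1/2})\ \text{ if } c>0,\qquad \Theta\big(d^{-\max(1,s-1)/2}\big)\ \text{ if } c=0.$$

If $c<0$ and $s\ge4$, the dependence of the number of tests on $d$ is $2^{\Theta(\sqrt d)}$.

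### 1.2 Comparison

Table 1 lists non-adaptive schemes. Those with a parameter $z$ correct $\lfloor (z-1)/2\rfloor$ errors.

**Table 1.** Comparison with earlier work, for fixed $s$ and $0<\theta<1$.

| Scheme | Complexes | Threshold | Number of tests |
|---|---|---|---|
| De Marco et al. [6] | one, of known size $d$ | $u$ | $O(d^2u^{-1/2}\ln(n/d))$ |
| Bui, Chee and Vu [7] | one, of known size $d$ | $u$ | $\min\{u^u,(d-u)^{d-u}\}\,\mathrm{poly}(d,\ln n)$ |
| Bui et al. [1] | $s$ | at most $u$ | at least $z\binom du$ |
| **Corollary 1** | $s$ | any regular rule | $d^{O(1)}(\ln n+z)$ |
| **Corollary 3** | $s$ | $\theta k+c\sqrt k$, $c>0$ | $O(d^{1/2}(d\ln n+z))$ |
| **Corollary 3** | $s\ge2$ | $\theta k$ | $O(d^{(s-1)/2}(d\ln n+z))$ |

The schemes of [7] and Corollary 1 have decoding time polynomial in the number of tests, while [6] gives no decoder. The last two rows admit such a decoder at the price of a factor $d^2$ in the number of tests.

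In learning theory, Hegedüs and Indyk [8] learn disjunctions of two or three zero-one threshold functions, using equivalence queries as well as membership queries. Gopalan, Klivans and Meka [10] learn functions of a fixed number of halfspaces approximately and adaptively. Abasi, Abdi and Bshouty [9] learn one halfspace with small nonnegative weights exactly and non-adaptively. To our knowledge, the dependence of GCmplxGT on the threshold rule has not been studied.

We borrow several ideas. Finding symmetric pairs of variables and then enumerating candidates comes from [9], which also moves a distinguishing input close to a prescribed point. Using pooling designs to locate relevant variables is standard in junta learning [17]. Lemma 2 is a duality argument of Bondareva–Shapley type [15], and Lemma 4 is the usual adversary argument [16].

### 1.3 Applications

**Complex disease genetics.** In the model of [1], a disease appears when enough genes of one complex occur together. The rule $\theta k$ asks for a fixed share of those genes. The rule $\theta k+c\sqrt k$ with $c>0$ asks for a share that exceeds $\theta$ by a fixed number of standard deviations. Both are efficiently testable, although our constants grow quickly with $s$.

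**Exact learning.** A test is a membership query. Corollary 1 therefore learns a disjunction of any fixed number of majorities exactly, from non-adaptive membership queries alone.

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge2$, $n\ge 2d$, $z\ge1$ and $z_0=\lfloor (z-1)/2\rfloor$. Implied constants may depend on $\tau$ and $s$. A *$p$-random pool* contains each item independently with probability $p$. Decoders may read any entry of the measurement matrix in unit time.

### 2.2 Known results

**Theorem 1** (Ngo, Porat and Rudra [11]). *For all $n,d,r$ there is a list of $O(d^2\ln n+dr)$ pools with the following property. Any set of at most $d$ items can be recovered from its classical group testing outcomes, in time polynomial in the number of pools, even if $r$ outcomes are wrong.*

**Theorem 2** (Cook, Gerards, Schrijver and Tardos [12], with zero objective). *Let $A$ be an integer matrix with $q$ columns and all subdeterminants at most $\Delta$ in absolute value. Suppose that $Ax\le b$ has an integer solution and that $x'$ is an integer solution of $Ax\le b'$. Then $Ax\le b$ has an integer solution $x$ with $\|x-x'\|_\infty\le q\Delta(\|b-b'\|_\infty+2)$.*

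We also use two facts about a hypergeometric variable $H$ with sample size $k$. Each tail at distance $\lambda$ from the mean has probability at most $e^{-2\lambda^2/k}$ [13]. Also, $H$ is distributed as a sum of independent Bernoulli variables [14], so each value has probability $O((\operatorname{Var}H)^{-1/2})$.

## 3 Problem definitions

A *rule* is a nondecreasing integer function $\tau$ with $1\le\tau(k)\le k$ for $k\ge1$, and $\tau(0)=0$. For a set $Y$ we write $\tau(Y)=\tau(|Y|)$, and likewise for other functions of size.

**Definition 1.** An *instance* is a family $D$ of between one and $s$ nonempty subsets of $[n]$, none containing another, whose union has at most $d$ items. A pool $S$ *activates* a complex $Y$ if $|S\cap Y|\ge\tau(Y)$. The outcome $f_D(S)$ is 1 if $S$ activates a member of $D$, and 0 otherwise. Instances $D,E$ are *equivalent* if $f_D=f_E$. The task is to output an instance equivalent to the hidden one.

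Let $t(n,d,s,z)$ be the least length of a list of pools on which any two inequivalent instances have at least $z$ different outcomes. Such a list corrects $z_0$ errors.

**Definition 2.** A rule is *regular* if it is of one of the following types.

- **(A)** $\tau(k)$ is bounded.
- **(B)** $k-\tau(k)$ is bounded.
- **(C)** For some $\theta\in(0,1)$, the function $\phi(k)=\tau(k)-\theta k$ satisfies both conditions below.
  - **(C1)** There is $C$ such that $|\phi(k)-\phi(j)|\le C\big(\sqrt{(k-j)\ln k}+\ln k\big)$ for all $0\le j\le k$ with $k\ge2$.
  - **(C2)** For every $N$ there is $C_N$ such that $h\phi(k)\le\sum_{b=1}^N\phi(j_b)+C_N\ln k$ whenever $k\ge2$, $0\le j_b\le k$, and $\sum_bj_b=hk$ for an integer $h$.

Condition (C2) is unchanged if $\phi$ is replaced by $\tau$.

For example, suppose $\phi$ is within $O(\ln k)$ of a nondecreasing concave function $\psi$ with $\psi(0)=0$ and $\psi(k)=O(\sqrt{k\ln k})$. Then (C) holds, because $0\le\psi(k)-\psi(j)\le\psi(k-j)$ and $\psi(j)\ge j\psi(k)/k$.

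Now let $\tau(k)=\theta k+ck^\alpha+O(1)$ with $c\ne0$ and $0<\alpha<1$. Condition (C1) forces $\alpha\le1/2$, and (C2) with $j_1=j_2=k/2$ forces $c>0$. So this rule is regular exactly when $c>0$ and $\alpha\le1/2$. Rules that grow like $\ln k$, $\sqrt k$ or $k-\sqrt k$ are not regular.

**Definition 3.** A rule has *separation* $\gamma$ at density $p$ if any two inequivalent instances disagree on a $p$-random pool with probability at least $\gamma$.

## 4 Review of Bui et al.'s scheme

The scheme of [1] isolates every $u$-subset of the defective items in at least $z$ pools. Different subsets need different pools, so there are at least $z\binom du$ tests. Our scheme avoids this because it only needs pools on which one complex is close to its threshold.

The scheme of [1] then assembles the isolated subsets into complexes. No method can always recover the original complexes. With all thresholds equal to 2, the instances $\{123,34,35,45\}$ and $\{12,13,23,345\}$ are equivalent. This is why Definition 1 asks for an equivalent instance. Proposition 1 gives a condition under which the complexes themselves are recovered.

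## 5 Proposed scheme for regular rules

### 5.1 Encoding procedure

Suppose that $\tau$ has separation $\gamma$ at density $p$. Put $\omega=\lceil d\ln n\rceil+z$. The design has three blocks, and all random choices are independent.

1. Take the pools $Q_1,Q_2,\dots$ of Theorem 1 with $r=2\omega$. For each $Q_i$, draw $L=\Theta(\gamma^{-1}\ln d)$ $p$-random pools $S$. Test each pair $S\cup Q_i$, $S\setminus Q_i$.
2. Draw $\Theta(\gamma^{-1}d^2\omega)$ triples $(S,Q,Q')$, where $S$ is $p$-random and $Q,Q'$ are $(1/d)$-random. Test each pair $(S\cup Q)\setminus Q'$, $(S\cup Q')\setminus Q$.
3. Test $\Theta(\gamma^{-1}\omega)$ $p$-random pools.

### 5.2 Decoding procedure

An item is *relevant* if $f_D$ depends on it. Two items are *symmetric* if exchanging them leaves $f_D$ unchanged. Given a partition of $[n]$ into classes, the *profile* of an instance records, for each class and each nonempty $P\subseteq[s]$, how many items of that class lie in exactly the complexes indexed by $P$.

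**Algorithm 1.**

1. Mark $Q_i$ positive if one of its pairs in Block 1 has unequal outcomes. Apply the decoder of Theorem 1 to get a set $R$.
2. For distinct $j,j'\in R$, count the triples of Block 2 with $Q\cap R=\{j\}$, $Q'\cap R=\{j'\}$ and unequal outcomes. Put $j,j'$ in the same class if the count is at most $z_0$. Add $[n]\setminus R$ as a further class.
3. For each realizable profile, build one instance with that profile.
4. Keep the instances that contradict at most $z_0$ outcomes of Block 3. Return one with the fewest complexes.

### 5.3 Decoding complexity

**Theorem 3.** *If $\tau$ has separation $\gamma$, then $t(n,d,s,z)=O(\gamma^{-1}(d\ln n+z))$. Moreover, some choice of the three blocks has $O(\gamma^{-1}d^2(d\ln n+z))$ tests and the following property. For every instance and every set of at most $z_0$ errors, Algorithm 1 returns an equivalent instance in time $\mathrm{poly}(\gamma^{-1},d,\ln n,z)$.*

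### 5.4 Instantiations

The main work is to bound the separation. For a rule $\tau(k)=\theta k+c\sqrt k+O(1)$ with $0<\theta<1$, put

$$\kappa=\tfrac12\ \text{ if } c>0,\qquad \kappa=\tfrac12\max(1,s-1)\ \text{ if } c=0.$$

**Theorem 4.** *(a) Every regular rule has separation $d^{-O(1)}$.*

*(b) A rule $\theta k+c\sqrt k+O(1)$ has separation $\Omega(d^{-\kappa})$ if $c\ge0$, and $2^{-O(\sqrt d)}$ if $c<0$.*

**Corollary 1.** *For every regular rule and fixed $s$, there is a non-adaptive scheme with $d^{O(1)}(\ln n+z)$ tests that corrects $z_0$ errors and decodes in time $\mathrm{poly}(d,\ln n,z)$.*

**Proposition 1.** *For a rule of type (C) there is a constant $K$ with the following property. If $|D_a|\ge K\ln d$ and $|D_a\setminus D_b|\ge K\ln d$ for all $a\ne b$, then Algorithm 1 returns $D$ itself.*

The proofs are in Appendix A.

## 6 Lower bounds

Here an *algorithm* may be adaptive and randomized. It receives error-free outcomes and must succeed with probability at least $2/3$ on every instance. A rule is *tractable* if, for every fixed $s$, there are algorithms that use $d^{O(1)}$ tests when $n=2d$.

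**Theorem 5.** *Every tractable rule is regular.*

**Theorem 6.** *Let $\tau(k)=\theta k+c\sqrt k+O(1)$ with $0<\theta<1$, and let $d$ be large.*

*(a) If $c\ge0$, then $t(n,d,s,z)=\Omega(d^\kappa(\ln n+z))$.*

*(b) If $c<0$ and $s\ge4$, every algorithm needs $2^{\Omega(\sqrt d)}$ tests.*

The proofs are in Appendix B. Together with Section 5 they give our main results.

**Corollary 2** (dichotomy). *For every rule, the following are equivalent: it is regular; it is tractable; it has the non-adaptive schemes of Corollary 1 for every $s$.*

**Corollary 3.** *Let $\tau(k)=\theta k+c\sqrt k+O(1)$ with $0<\theta<1$, and let $d$ be large. If $c\ge0$, then*

$$\Omega\big(d^\kappa(\ln n+z)\big)\le t(n,d,s,z)\le O\big(d^\kappa(d\ln n+z)\big).$$

*If $c<0$ and $s\ge4$, then $2^{\Omega(\sqrt d)}\le t(n,d,s,z)\le2^{O(\sqrt d)}(\ln n+z)$.*

For $c\ge0$, the bounds match up to constants once $z\ge d\ln n$. For smaller $z$ they differ by a factor of at most $O(d)$, which we leave open.

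## A Omitted proofs in Section 5

### A.1 Correctness and complexity of decoding (Theorem 3)

There are at most $(n+1)^{sd}=e^{O(\omega)}$ instances. Each bad event below has probability at most $e^{-C\omega}$, where $C$ can be made as large as we wish by increasing the constants in Section 5.1. A union bound therefore gives one design that works for all instances.

*Block 3.* By the Chernoff bound, any two inequivalent instances differ on at least $z$ of its pools. This proves the bound on $t(n,d,s,z)$. It also shows that Step 4 keeps exactly the candidates equivalent to $D$.

*Block 1.* Let $j$ be relevant. Exchanging $j$ with an item outside all complexes gives an inequivalent instance. The two instances can disagree on $S$ only if $f_D(S\cup\{j\})\ne f_D(S\setminus\{j\})$, so this event has probability at least $\gamma$. By monotonicity, it forces unequal outcomes on $S\cup Q_i$ and $S\setminus Q_i$ whenever $j\in Q_i$.

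Thus, in the absence of errors, a pool $Q_i$ containing a relevant item is missed with probability at most $e^{-\gamma L}$. A pool without relevant items is never marked. There are $O(d\omega)$ pools $Q_i$, so the probability that $\omega$ of them are missed is at most $(O(d)e^{-\gamma L})^\omega$. Errors affect at most $z_0\le\omega$ further marks. By Theorem 1, $R$ is the set of relevant items.

*Block 2.* A triple has $Q\cap R=\{j\}$ and $Q'\cap R=\{j'\}$ with probability at least $1/(16d^2)$. If $j,j'$ are symmetric, such a triple has equal true outcomes. Otherwise, exchanging $j$ and $j'$ gives an inequivalent instance. The true outcomes are then unequal whenever the two instances disagree on $S$, which has probability at least $\gamma$. By the Chernoff bound there are at least $z$ such triples. Since $z-z_0>z_0$, Step 2 finds exactly the symmetric pairs.

*Enumeration.* Symmetry is an equivalence relation, and items lying in the same complexes are symmetric. So there are at most $2^s$ classes and at most $(d+1)^{4^s}$ profiles. The function $f_D$ is invariant under all permutations that preserve the classes. The candidate with the true profile is the image of $D$ under such a permutation, so it is equivalent to $D$ and has equally many complexes. All steps take polynomial time. ∎

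### A.2 Cells and witnesses

Fix inequivalent instances $D,E$. After exchanging and relabelling them if necessary, some pool activates $D_1$ and no complex $E_b$.

Partition the union of all their complexes into *cells* $X_v$ according to membership. There are at most $4^s$ cells, of sizes $1\le m_v\le d$. Both outcomes depend only on the vector of counts $x_v=|S\cap X_v|$. For a union of cells $Y$, put $x(Y)=\sum_{X_v\subseteq Y}x_v$. A *witness* is an integer vector with

$$0\le x_v\le m_v\ \ \forall v,\qquad x(D_1)\ge\tau(D_1),\qquad x(E_b)\le\tau(E_b)-1\ \ \forall b.\tag{1}$$

A witness exists, and the instances disagree on every witness.

**Lemma 1.** *If a real vector violates each inequality in (1) by at most $\lambda$, then some witness is within $O(\lambda+1)$ of it in every coordinate.*

*Proof.* Round the vector to an integer vector. It satisfies (1) after the right-hand sides are relaxed by $O(\lambda+1)$. The constraint matrix has at most $4^s$ columns and entries in $\{0,\pm1\}$, so Theorem 2 applies. ∎

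For $0<\theta<1$, put $\Pi=\prod_v\sqrt{m_v}$. For every integer vector with $0\le x_v\le m_v$, a $\theta$-random pool has count vector $x$ with probability at least

$$\Omega(\Pi^{-1})\exp\Big(-\frac1{\theta(1-\theta)}\sum_v\frac{(x_v-\theta m_v)^2}{m_v}\Big).\tag{2}$$

Indeed, $\Pr[\mathrm{Bin}(m,\theta)=qm]\ge(2m)^{-1/2}e^{-m\,\mathrm{KL}(q\|\theta)}$, and $\mathrm{KL}(q\|\theta)\le(q-\theta)^2/(\theta(1-\theta))$.

### A.3 Separation of regular rules (Theorem 4(a))

Let $U$ be the union of the cells, so $|U|\le2d$. Let $S_0$ be a pool that activates $D_1$ and no $E_b$.

*Type (A).* Choose $M\subseteq S_0\cap D_1$ with $|M|=\tau(D_1)=O(1)$. The instances disagree on $M$. A $(1/d)$-random pool meets $U$ in exactly $M$ with probability $d^{-O(1)}$.

*Type (B).* In each $E_b$, choose $|E_b|-\tau(E_b)+1=O(1)$ items outside $S_0$. Let $M$ be the set of all chosen items. The instances disagree on $U\setminus M$. A $(1-1/d)$-random pool meets $U$ in exactly this set with probability $d^{-O(1)}$.

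*Type (C).* Put $\ell=\ln d$. We first find a likely vector that nearly satisfies (1).

**Lemma 2.** *There is a constant $K$ with the following property. For any unions of cells $Y_0,\dots,Y_N$ of size at most $d$, with $N\le s$, there is a real vector $y$ satisfying*

$$|y_v|\le K\sqrt{m_v\ell},\qquad y(Y_0)\ge\phi(Y_0)-K\ell,\qquad y(Y_b)\le\phi(Y_b)+K\ell\quad(b\ge1).$$

*Proof.* For $\lambda\in\mathbb R_{\ge0}^{N+1}$, let $\sigma_v(\lambda)$ be the value of $\lambda_0\mathbf 1_{Y_0}-\sum_{b\ge1}\lambda_b\mathbf 1_{Y_b}$ on $X_v$. By linear programming duality, $y$ exists if and only if every such $\lambda$ satisfies

$$\lambda_0\phi(Y_0)-\sum_{b\ge1}\lambda_b\phi(Y_b)\le K\sum_v|\sigma_v(\lambda)|\sqrt{m_v\ell}+K\ell\|\lambda\|_1.\tag{3}$$

The hyperplanes $\sigma_v=0$ cut the orthant into cones on which both sides of (3) are linear. These cones are generated by integer vectors whose entries are bounded in terms of $s$. It suffices to prove (3) for such a nonzero vector $\lambda$.

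Let $Z$ be the union of the cells with $\sigma_v\ne0$, and put $Y_i^*=Y_i\setminus Z$. Then $\lambda_0\mathbf 1_{Y_0^*}=\sum_{b\ge1}\lambda_b\mathbf 1_{Y_b^*}$. Hence every $Y_b^*$ with $\lambda_b>0$ lies in $Y_0^*$, and $\sum_{b\ge1}\lambda_b|Y_b^*|=\lambda_0|Y_0^*|$. Applying (C2), with $|Y_b^*|$ repeated $\lambda_b$ times, gives

$$\lambda_0\phi(Y_0^*)-\sum_{b\ge1}\lambda_b\phi(Y_b^*)\le O(\ell).$$

This is trivial if $|Y_0^*|\le1$ or $\lambda_0=0$.

By (C1), replacing each $Y_i^*$ by $Y_i$ changes the left side by $O(\sqrt{|Z|\ell}+\ell)$. The $\sigma_v$ are integers, so $\sqrt{|Z|}\le\sum_v|\sigma_v|\sqrt{m_v}$. Also $\|\lambda\|_1\ge1$. Thus (3) holds for large $K$. ∎

Apply Lemma 2 with $Y_0=D_1$ and $Y_b=E_b$. The vector $(\theta m_v+y_v)_v$ violates (1) by $O(\ell)$. For the constraints $0\le x_v\le m_v$, this follows from $K\sqrt{m_v\ell}-\min(\theta,1-\theta)m_v\le O(\ell)$.

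Lemma 1 gives a witness with $|x_v-\theta m_v|=O(\sqrt{m_v\ell}+\ell)$. Since also $|x_v-\theta m_v|\le m_v$, each term of the sum in (2) is $O(\ell)$. This witness therefore has probability $d^{-O(1)}$. ∎

### A.4 Separation of the rules $\theta k+c\sqrt k+O(1)$ (Theorem 4(b))

We use density $\theta$.

**The case $c<0$.** The vector $(\theta m_v)_v$ violates (1) by $O(\sqrt d)$. Lemma 1 gives a witness with $|x_v-\theta m_v|=O(\sqrt d)$. Since $(x_v-\theta m_v)^2/m_v\le|x_v-\theta m_v|$, its probability is $2^{-O(\sqrt d)}$.

For $c\ge0$, call a count vector *central* if $|x_v-\theta m_v|=O(\sqrt{m_v})$ for all $v$. By (2), it suffices to find $\Omega(\Pi d^{-\kappa})$ central vectors on which the instances disagree.

**The case $c>0$.** Put $k=|D_1|$. Let $y_v=cm_v/\sqrt k$ on the cells of $D_1$, and $y_v=0$ elsewhere. Then $0\le y_v\le c\sqrt{m_v}$ and $y(D_1)=c\sqrt k$. Moreover,

$$y(E_b)\le c\sqrt{|E_b|}\,\sqrt{|E_b\cap D_1|/k}.$$

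So $(\theta m_v+y_v)_v$ violates (1) by $O(1)$, and there is a witness with $x_v^*=\theta m_v+y_v+O(1)$.

Let $X_w$ be a largest cell of $D_1$. If $X_w\not\subseteq E_b$, then $|E_b\cap D_1|\le(1-4^{-s})k$. In that case the constraint for $E_b$ has slack $\Omega(\sqrt{|E_b|})-O(1)$ at $x^*$.

Fix a small constant $\varepsilon>0$. For each $v\ne w$, choose an integer $0\le e_v\le\varepsilon\sqrt{m_v}$. Add it to $x_v^*$ if $X_v\subseteq D_1$, and subtract it otherwise. Then subtract from $x_w^*$ the total amount added. This has the following effects.

- The count on $D_1$ is unchanged.
- If $X_w\subseteq E_b$, the count on $E_b$ does not increase.
- If $X_w\not\subseteq E_b$, that count increases by at most $4^s\varepsilon\sqrt{|E_b|}$, and it can increase only if $|E_b|\ge\varepsilon^{-2}$. The slack absorbs the increase.
- A coordinate $v$ moves only if $m_v\ge\varepsilon^{-2}$, and it moves by $O(\sqrt{m_v})$. It therefore stays in $[0,m_v]$.

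We obtain at least $\prod_{v\ne w}\varepsilon\sqrt{m_v}=\Omega(\Pi d^{-1/2})$ central witnesses.

**The case $c=0$.** Lemma 1 gives a witness with $x^*_v=\theta m_v+O(1)$. Thus $x^*(Y)=\tau(Y)+O(1)$ for every complex $Y$.

Call a cell *large* if $m_v\ge K$. All changes to $x^*$ below affect only large cells. They have size $O(\sqrt{m_v})$, with a constant independent of $K$. For a sufficiently large constant $K$, they therefore produce valid central vectors.

**Lemma 3.** *Let $A$ be a zero-one matrix of rank $\rho$, with at most $s+1$ rows and with columns indexed by the large cells. Let $\mathbf b$ be a vector in its column space with entries in $\{0,\pm1\}$. There are $\Omega(\Pi d^{-\rho/2})$ integer vectors $e$ with $e_v=O(\sqrt{m_v})$ such that $Ae$ is a nonnegative multiple of $\mathbf b$. If $\mathbf b\ne0$, there are $\Omega(\Pi d^{-(\rho-1)/2})$.*

*Proof.* Choose a column basis $B$ greedily, in decreasing order of cell size. For each large $v\notin B$, Cramer's rule gives a bounded integer vector $g_v\in\ker A$ that is nonzero at $v$. Its other nonzero entries are at cells of $B$ that are at least as large as $X_v$. The combinations $\sum_vi_vg_v$ with integers $0\le i_v\le\sqrt{m_v}$ are distinct, which gives the first bound.

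If $\mathbf b\ne0$, take a bounded integer vector $g$ supported on $B$ such that $Ag$ is a positive multiple of $\mathbf b$. Let $X_w$ be a smallest cell of $B$. Adding $ig$, for $0\le i\le\sqrt{m_w}$, gains a factor $\sqrt{m_w}$ and gives the second bound. ∎

Let $\mathbf D_a$ and $\mathbf E_b$ be the indicator rows of the complexes on the large cells. Let $A_E$ have rows $\mathbf E_b$ and rank $\rho$. Let $A$ be $A_E$ with the row $\mathbf D_1$ added.

*Case 1: $\rho\le s-1$.* If $A$ has rank $\rho$, apply Lemma 3 with $\mathbf b=0$. Otherwise apply it with $\mathbf b$ the unit vector at the row $\mathbf D_1$. Either way, we get $\Omega(\Pi d^{-\rho/2})$ witnesses $x^*+e$, and $\rho/2\le\kappa$.

*Case 2: $\rho=s$, and every $\mathbf E_b$ equals some $\mathbf D_a$.* The $s$ rows $\mathbf E_b$ are distinct, so $\mathbf D_1=\mathbf E_b$ for some $b$, and $A$ has rank $s$. If $s=1$, take $\mathbf b=0$. If $s\ge2$, let $\mathbf b$ be $-1$ at one row $\mathbf E_{b'}$ with $b'\ne b$, and zero elsewhere. Lemma 3 gives $\Omega(\Pi d^{-\kappa})$ witnesses.

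*Case 3: $\rho=s$, and some row, say $\mathbf E_1$, differs from every $\mathbf D_a$.* Pick a large cell $X_w\subseteq E_1$, and put $I=\{a:X_w\subseteq D_a\}$. For $a\in I$, the row $\mathbf D_a$ is not a multiple of $\mathbf E_1$. So there is an integer vector $\xi$ with $\mathbf E_1\xi=0$ and $\mathbf D_a\xi\ne0$ for all $a\in I$. It can be taken bounded, because only finitely many matrices occur.

The rows of $A_E$ are independent. Hence a bounded integer change to $x^*$, first at $w$ and then within the kernel of $\mathbf E_1$, achieves

$$x(E_1)=\tau(E_1)-1,\qquad x(E_b)\le\tau(E_b)-1-s\|\xi\|_1\quad(b\ne1).\tag{4}$$

Lemma 3, applied to $A_E$ and $\mathbf b=(0,-1,\dots,-1)$, now gives $\Omega(\Pi d^{-\kappa})$ vectors satisfying (4).

Fix one such $x$. Among the vectors $x+i\xi$ with $0\le i\le s$, some vector $x'$ has $x'(D_a)\ne\tau(D_a)-1$ for all $a\in I$, since each $a$ excludes at most one $i$. Increasing $x'_w$ by one changes $f_E$ from 0 to 1 and leaves $f_D$ unchanged. So the instances disagree at one of these two vectors. Each disagreement arises from $O(1)$ vectors $x$, which gives the required count. ∎

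### A.5 Recovery of the complexes (Proposition 1)

Fix $a$ and put $u=\tau(D_a)$. For large $K$ we have $u\ge s$.

Apply Lemma 2 with $Y_0=D_a$ and the sets $D_a\cap D_b$, $b\ne a$. Round each $\theta m_v+y_v$ to an integer in $[0,m_v]$, and choose that many items from each cell of $D_a$. After adding $O(\ell)$ items, or deleting items, we obtain a $u$-subset $M_0\subseteq D_a$ with

$$|M_0\cap D_b|\le\tau(D_a\cap D_b)+O(\ell).$$

With $m=|D_b\setminus D_a|\ge K\ell$, condition (C1) gives $\tau(D_b)-\tau(D_a\cap D_b)\ge\theta m-O(\sqrt{m\ell}+\ell)$. For large $K$, therefore, $|M_0\cap D_b|\le\tau(D_b)-s-2$ for all $b\ne a$.

Suppose that an equivalent instance $E$ does not contain $D_a$. For each $E_i\subsetneq D_a$, select an item of $D_a\setminus E_i$. At most $s$ exchanges turn $M_0$ into a $u$-subset $M\subseteq D_a$ containing all selected items. Then $|M\cap D_b|\le\tau(D_b)-2$ for $b\ne a$, so $M$ is a minimal positive pool.

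It follows that $M\subseteq E_i$ and $\tau(E_i)=u$ for some $i$. By the choice of $M$, the complex $E_i$ has an item outside $D_a$. Substituting this item for any item of $M$ gives a pool that activates $E_i$ and no complex of $D$, a contradiction.

So every equivalent instance contains $D$. By Appendix A.1, the output of Algorithm 1 has at most $|D|$ complexes, so it equals $D$. ∎

## B Omitted proofs in Section 6

### B.1 Hiding a complex

**Lemma 4.** *Let $E$ be an instance. Let $X$ be a random set such that $E\cup\{X\}$ is always an instance inequivalent to $E$. If every pool that is negative for $E$ activates $X$ with probability at most $\varepsilon$, then every algorithm needs at least $1/(3\varepsilon)$ tests.*

*Proof.* Run an algorithm with $t$ tests on $E$ and on $E\cup\{X\}$, using the same coins. The runs coincide with probability at least $1-t\varepsilon$, and then at least one output is wrong. Hence $1-t\varepsilon\le2/3$. ∎

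For a tractable rule, every such construction with boundedly many complexes therefore has $\varepsilon\ge d^{-O(1)}$. The next lemma turns a violation of (C2) into a hidden complex.

**Lemma 5.** *Suppose $\tau(k)/k\to\theta\in(0,1)$, and fix $N$. Let $k$ be large, and let $0\le j_1,\dots,j_N\le k$ have sum $hk$ for an integer $h\ge1$. Suppose that $g=\tau(k)-\frac1h\sum_b\tau(j_b)\ge1$. Then, for $s=N+2$ and some $d=O(k)$, every algorithm needs at least $\frac13\big(\frac2{1+\theta}\big)^{g-1}$ tests.*

*Proof.* Discard the $j_b$ that are zero. Lay consecutive arcs $I_b$ of lengths $j_b$ around a cycle $Z$ of $k$ items. Every item is covered exactly $h$ times. Obtain $E_b$ from $I_b$ by replacing one item with a new item of its own. Let $F$ be a set of $O(k)$ further new items with $\tau(F)>k$ and $\tau(F)/|F|\le(1+\theta)/2$. The instance $E$ consists of $F$ and the $E_b$.

Let $Z_m$ be $Z$ without its first $m$ items. Let $\beta(m)$ be the largest value of $|S\cap Z_m|$ over pools $S$ that activate no $E_b$. Such a pool has at most $\tau(j_b)$ items of $I_b$, so $\beta(0)\le\tau(k)-g$.

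The quantity $m+\beta(m)$ grows by 0 or 1 at each step and ends at $k\ge\tau(k)$. Hence $m+\beta(m)=\tau(k)$ for some $m\ge g$.

Let $X$ consist of $Z_m$, one new item, and a uniformly random $(m-1)$-subset $V$ of $F$. Then $|X|=k$, and no member of $E\cup\{X\}$ contains another. An optimal subset of $Z_m$, together with $X\setminus Z_m$, activates $X$ and no member of $E$. Conversely, a pool that is negative for $E$ activates $X$ only if it contains $V$. This has probability at most $(\tau(F)/|F|)^{m-1}$. Apply Lemma 4. ∎

### B.2 Tractable rules are regular (Theorem 5)

Let $\tau$ be tractable. We use the following telescoping identity, valid whenever $g(k)=o(k)$:

$$g(k)=\sum_{i\ge0}2^{-i-1}\big(2g(2^ik)-g(2^{i+1}k)\big).\tag{5}$$

**Step 1: $\tau(k)/k$ converges.** Let $2\le j<k$, and let $E$ consist of one $k$-set $E_1$. Let $X$ consist of one new item and a random $(j-1)$-subset of $E_1$. The new item and any $\tau(j)-1$ other items of $X$ activate $X$. They do not activate $E_1$, because $\tau(j)\le\tau(k)$. So Lemma 4 applies.

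Fix a negative pool, and let $H$ be the number of its items in the random subset. Then $H$ is hypergeometric with mean at most $j\tau(k)/k$, and activating $X$ requires $H\ge\tau(j)-1$. Apply Hoeffding's bound to the random subset or to its complement in $E_1$. Tractability gives

$$\tau(j)\le\frac jk\,\tau(k)+O\big(\sqrt{\min(j,k-j)\ln k}\big).\tag{6}$$

This also holds trivially for $j\le1$ and $k\ge2$.

For $j<k\le2j$, we get $\tau(j)/j\le\tau(k)/k+O(\sqrt{\ln(2j)/j})$. Chaining through $j,2j,4j,\dots$ extends this to all $k>j$, since the error terms have a sum of the same order. With $\theta=\liminf\tau(k)/k$, it follows that

$$\tau(j)\le\theta j+O\big(\sqrt{j\ln(2j)}\big).\tag{7}$$

In particular, $\tau(k)/k\to\theta$.

**Step 2: $\theta=0$ implies (A).** Use the construction of Step 1 with $k=j^4$, and put $u=\tau(j)-1$. A union bound and (7) give, for large $j$,

$$\Pr[H\ge u]\le\big(j\tau(k)/k\big)^u\le j^{-u/2}.$$

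Tractability forces $u=O(1)$.

**Step 3: $\theta=1$ implies (B).** Put $\delta(k)=k-\tau(k)=o(k)$. Let $k$ be large, and put $m=2\delta(k)+2-\delta(2k)$. Suppose that $m\ge2$, and write $m=m_1+m_2$ with $1\le m_b\le\delta(k)+1$.

Let $E$ consist of two disjoint $k$-sets $E_1,E_2$. Form $X$ from $E_1\cup E_2$ by deleting a random $m_b$-subset $W_b$ of each $E_b$ and adding $m$ new items. Then $|X|=2k$, and none of the three sets contains another.

A negative pool omits at least $\delta(k)+1$ items of each $E_b$. It therefore omits at least $2\delta(k)+2-m=\delta(2k)$ items of $X$. It activates $X$ precisely when equality holds. This means that it contains the new items and omits exactly $\delta(k)+1$ items of each $E_b$, including all of $W_b$.

Such a pool exists for every $X$. A fixed pool has this form with probability at most $((\delta(k)+1)/k)^m$. Lemma 4 gives

$$\big(2\delta(k)-\delta(2k)\big)\ln\frac{k}{\delta(k)+1}\le O(\ln k),$$

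which is also true when $m<2$.

The logarithm on the left is eventually at least 1, so (5) gives $\delta(k)=O(\ln k)$. That logarithm is then eventually at least $\frac12\ln k$, and a second use of (5) gives $\delta(k)=O(1)$.

**Step 4: $0<\theta<1$ implies (C).** Lemma 5 and tractability give (C2). Its case $N=2$, $h=1$ reads

$$\phi(k)\le\phi(j)+\phi(k-j)+O(\ln k).\tag{8}$$

Together with (7), this yields $\phi(k)-\phi(j)\le O(\sqrt{(k-j)\ln k}+\ln k)$.

Inequality (8) also gives $2\phi(k)-\phi(2k)\ge-O(\ln 2k)$. By (5), $\phi(k)\ge-O(\ln 2k)$. Then (6) gives

$$\phi(j)-\phi(k)\le-\frac{k-j}{k}\,\phi(k)+O\big(\sqrt{(k-j)\ln k}\big)\le O\big(\sqrt{(k-j)\ln k}+\ln k\big).$$

This proves (C1). ∎

### B.3 Quantitative lower bounds (Theorem 6)

**Part (b).** Apply Lemma 5 with $N=2$, $h=1$ and $j_1=j_2=k/2$, for an even $k=\Theta(d)$. Here $g=|c|(\sqrt2-1)\sqrt k+O(1)=\Omega(\sqrt d)$.

**Part (a).** We first note a consequence of Section 2.2. Choose a random $k$-subset of a population of size at least $2k$. It meets any fixed pool in a prescribed number $\theta k+o(k)$ of items with probability $O(k^{-1/2})$. Indeed, if the pool's density is within $\min(\theta,1-\theta)/2$ of $\theta$, the variance is $\Omega(k)$. Otherwise Hoeffding's bound applies.

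In each case below, we construct at least $n/2$ pairwise inequivalent instances and a notion of *critical* pool. Only critical pools distinguish these instances, and a fixed pool is critical with probability $O(d^{-\kappa})$.

Given a design with $t$ pools, some outcome of the construction then has $O(td^{-\kappa})$ critical pools. There must be at least $\max(z,\log_2(n/2))$ of them, which proves the bound.

*The case $\kappa=1/2$.* Take a random $(d-1)$-set $E_1$ and the instances $\{E_1\cup\{j\}\}$ for $j\notin E_1$. They are pairwise inequivalent, since $j$ is relevant only in its own instance. Call $S$ critical if $|S\cap E_1|=\tau(d)-1$.

*The case $c=0$, $s\ge3$.* Put $N=s-1$. Take random disjoint $k$-sets $E_1,\dots,E_N$ with $k=\lfloor d/(2N)\rfloor$. Delete one item from each, and add a set of $m-1$ new items to the union of what remains. Here $m$ is a large constant. Let $X_j$ be the resulting set together with one more new item $j$, and consider the instances $\{E_1,\dots,E_N,X_j\}$.

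We have

$$\tau(X_j)-m=\theta Nk-(1-\theta)m+O(1),$$

where the last term is bounded independently of $m$. For large $m$, and then large $d$, this number lies between $0$ and $N(\tau(k)-1)$. So some subset of $X_j$ contains all $m$ new items, has exactly $\tau(X_j)$ items, and activates no $E_b$. Removing $j$ makes this pool negative. Thus $j$ is relevant only in its own instance.

A pool that distinguishes two of these instances activates some $X_j$ and no $E_b$. Hence $\sum_b|S\cap E_b|\ge N\tau(k)-O(1)$, while each term is below $\tau(k)$. Every $|S\cap E_b|$ is therefore within $O(1)$ of $\tau(k)$. Call a pool with this last property critical. Exposing $E_1,\dots,E_N$ one at a time shows that a fixed pool is critical with probability $O(k^{-N/2})=O(d^{-\kappa})$. ∎
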